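# A Short Proof of the Strong Borwein–Preiss Variational Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the variational principle of Loewen and Wang, based on one increasing sequence of functions and one estimate. It yields their strong minimizer and their bound on the minimum value, under weaker hypotheses than theirs. Their remaining conclusion, on the location of the minimizer, is false as printed, and we prove a corrected form. The printed form is recovered under a condition on the kernel and the weights. This condition is also necessary when the kernel is a scaled power of the norm, or is bounded and vanishes only at the origin.

*AMS subject classification:* 49J52.
*Keywords:* variational principle, strong minimizer, perturbed minimization.

## 1 Introduction

A lower semicontinuous function on a Banach space $X$ may be bounded below and have no minimizer. Borwein and Preiss [2] showed that a small sum of powers of the norm can be added to it so as to create one.

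**Theorem 1.1** *Let $f\colon X\to(-\infty,+\infty]$ be lower semicontinuous, let $\varepsilon,\lambda>0$ and $p\ge1$, and let $x_0$ satisfy $f(x_0)<\inf_X f+\varepsilon$. There are weights $\alpha_n\ge0$ with sum $1$ and a convergent sequence $v_n\to v$ such that $\|v-x_0\|<\lambda$, $f(v)\le\inf_X f+\varepsilon$, and $v$ minimizes*

$$x\mapsto f(x)+\frac{\varepsilon}{\lambda^p}\sum_{n=0}^\infty\alpha_n\|x-v_n\|^p .$$

Loewen and Wang [8, Thm. 2.2] replaced the power of the norm by a general kernel $\rho$, with prescribed weights, and made $v$ a *strong* minimizer (Definition 2.1). Their proof uses a selection rule based on convex combinations, a recursive error bound, two nested families of sublevel sets, and a diameter criterion for strong minimality.

The simplest earlier arguments known to us for principles of this type follow Li and Shi [7]; see [3, Thm. 2.5.2], [6, Thm. 3] and [1, Thm. 3.1]. They construct nested closed sets together with the points $v_n$, minimize approximately over each set, and apply Cantor's intersection theorem. They then chain the inequalities from successive stages to compare values, and conclude that the minimum is strict. A related general principle is due to Ioffe and Tikhomirov [5].

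In Section 2 we prove the Loewen–Wang principle more directly. We keep the basic step of Borwein and Preiss, which adds a penalty centred at an approximate minimizer, but at each step we also *subtract the current value*. The resulting functions increase, and each vanishes at the latest centre. All comparisons are therefore made with the fixed level $0$, and a single estimate gives both the convergence of the centres and strong minimality. The proof uses only completeness and the definition of lower semicontinuity.

One part of the statement has to be changed. The location estimate $\rho(x_0-v)<1$ in [8, Thm. 2.2(i)] can fail when the weights are small, even for $X=\mathbb R$ and $\rho(x)=|x|$ (Example 3.1). Theorem 2.2 below contains a corrected estimate, and the other conclusions unchanged. Section 3 gives a sufficient condition for the printed estimate. It also shows that this condition is necessary for scaled powers of the norm and for bounded kernels that vanish only at $0$.

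**Notation** The letter $X$ stands for a nonzero real Banach space, and lsc means lower semicontinuous. Sequences are indexed from $0$. A series of nonnegative terms may have the sum $+\infty$.

## 2 A Short Proof of the Strong Variational Principle

**Definition 2.1** A point $v$ is a *strong minimizer* of $F\colon X\to(-\infty,+\infty]$ if it minimizes $F$, and $F(x_k)\to F(v)$ implies $x_k\to v$.

Following [8], we fix a kernel $\rho\colon X\to[0,+\infty)$ such that

$$\rho(0)=0,\qquad \eta:=\sup\{\|x\|:\rho(x)<1\}<+\infty. \tag{2.1}$$

For weights $\mu_n>0$ and centres $v_n\in X$, put

$$\rho_n(x):=\mu_n\,\rho\big((n+1)x\big),\qquad \rho_\infty(x):=\sum_{n=0}^\infty\rho_n(x-v_n). \tag{2.2}$$

In [8] the kernel is continuous, and the weights form a decreasing summable sequence in $(0,1)$. We need only an lsc kernel and positive weights. (Arbitrary positive weights are also allowed in [6], [7].) The integer $N$ below serves only to sharpen (i), and may be taken to be $0$ on a first reading.

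**Theorem 2.2** *Let $f\colon X\to(-\infty,+\infty]$ be lsc, let $\varepsilon>0$, and let $x_0$ satisfy $f(x_0)<\inf_X f+\varepsilon$. Let $\rho$ be an lsc kernel satisfying (2.1), let $\mu_n>0$ for all $n$, and let $N\ge0$ be an integer. Then there is a convergent sequence $(v_n)$, with $v_0=\dots=v_N=x_0$, whose limit $v$ has the following properties:*

(i) $\displaystyle\sum_{n=0}^N\rho_n(v-x_0)\le\frac{f(x_0)-\inf_X f}{\varepsilon}<1$;

(ii) $f(v)+\varepsilon\rho_\infty(v)\le f(x_0)$;

(iii) *$v$ is a strong minimizer of $f+\varepsilon\rho_\infty$, and in particular its only minimizer.*

**Proof** Put $\delta_n=\varepsilon\mu_n/2$ and $r_n=\eta/(n+1)$. Starting from $g_0=f-f(x_0)$, define

$$g_{n+1}(x):=g_n(x)-g_n(v_n)+\varepsilon\rho_n(x-v_n). \tag{2.3}$$

Here $v_n=x_0$ for $n\le N$, while for $n>N$ we take any $v_n$ with

$$g_n(v_n)\le\min\Big\{0,\ \inf_X g_n+\delta_n\Big\}.$$

Such a point exists because $g_n$ is bounded below and $g_n(v_{n-1})=0$. We have $g_n(v_n)\le0$ for all $n$, with equality for $n\le N$, so the lsc functions $g_n$ increase with $n$.

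Let $n>N$. In (2.3), the difference $g_n(x)-g_n(v_n)$ is at least $-\delta_n$. By (2.1), the last term is at least $2\delta_n$ if $\|x-v_n\|>r_n$. Hence

$$g_{n+1}(x)\ge\delta_n\quad\text{whenever }\|x-v_n\|>r_n. \tag{2.4}$$

For $k>n$ we have $g_{n+1}(v_k)\le g_k(v_k)\le0$, so (2.4) forces $\|v_k-v_n\|\le r_n$. Thus $(v_k)$ is Cauchy. Its limit $v$ satisfies $\|v-v_n\|\le r_n$ and, by lower semicontinuity, $g_{n+1}(v)\le0$. This holds for every $n>N$, so the increasing limit $g:=\lim_n g_n$ satisfies

$$g(v)\le0,\qquad g(x)\ge\delta_n\quad\text{whenever }\|x-v\|>2r_n\text{ and }n>N.$$

Since $\delta_n>0$ and $r_n\to0$, it follows that $v$ is a strong minimizer of $g$. Finally, (2.3) gives

$$g=f+\varepsilon\rho_\infty-f(x_0)+c,\qquad\text{where } c=\sum_{n=0}^\infty|g_n(v_n)|\in[0,+\infty].$$

So $g(v)\le0$ yields (ii). It also yields $c<+\infty$, and hence (iii). Dropping the terms with $n>N$ from (ii) and using $f(v)\ge\inf_X f$ gives (i). ■

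**Relation to the Earlier Proofs** The sets $\{g_{n+1}\le0\}$ correspond to the nested sets of Li and Shi. Such a set records only where $g_{n+1}$ is nonpositive. The function also retains the margin $\delta_n$ in (2.4), and monotonicity carries every margin to the limit. This is why strong minimality needs no separate construction. Moreover, the limit is the perturbed function itself, up to a constant, so no chain of inequalities between stages is needed to identify its minimizer.

**The Theorem of Borwein and Preiss** Take $\rho(x)=(\|x\|/\lambda)^p$ and $\mu_n=2^{-n-1}(n+1)^{-p}$, so that

$$\rho_\infty(x)=\lambda^{-p}\sum_{n=0}^\infty2^{-n-1}\|x-v_n\|^p .$$

Choose $N$ with $1-2^{-N-1}>(f(x_0)-\inf_X f)/\varepsilon$. Then (i) gives $\|v-x_0\|<\lambda$, and (ii) gives $f(v)\le f(x_0)$. This proves Theorem 1.1, with $\alpha_n=2^{-n-1}$ and with a strong minimizer.

**The Strong Form of Ekeland's Theorem** In the case $p=1$, the triangle inequality gives

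$$f(x)+\frac{\varepsilon}{\lambda}\|x-v\|-f(v)\ \ge\ (f+\varepsilon\rho_\infty)(x)-(f+\varepsilon\rho_\infty)(v).$$

Hence $v$ is also a strong minimizer of $f+(\varepsilon/\lambda)\|\cdot-v\|$, and $\|v-x_0\|<\lambda$. This is the strong form [8, Cor. 2.3] of Ekeland's principle [4], deduced as in [8].

## 3 The Location of the Minimizer

Together with (ii) and (iii), Theorem 2.2 of [8] asserts that

$$\rho(x_0-v)<1. \tag{3.1}$$

The hypotheses there do not imply this.

**Example 3.1** Let $X=\mathbb R$, $\varepsilon=1$, $x_0=0$, and

$$f(x)=\tfrac13|x-2|,\qquad\rho(x)=|x|,\qquad\mu_n=\frac{2^{-n-3}}{n+1}.$$

All hypotheses of [8, Thm. 2.2] hold, since $f(x_0)-\inf_X f=2/3$. For every convergent sequence $(v_n)$, the function $\rho_\infty(x)=\sum_n2^{-n-3}|x-v_n|$ is finite and $\frac14$-Lipschitz. The only minimizer of $f+\rho_\infty$ is therefore $v=2$, and $\rho(x_0-v)=2$.

The argument in [8] arrives at $\rho(v-x_0)<1$ by using inequality (2.11) of that paper at $n=0$. At that index the inequality says $f(x_0)-\inf_X f<\varepsilon\mu_0/2$, which was not assumed. Theorem 2.2(i), with $N=0$, gives $\rho(v-x_0)<1$ under the weaker condition $f(x_0)-\inf_X f<\varepsilon\mu_0$.

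Larger values of $N$ give more. Define

$$\kappa:=\sup_{N\ge0}\ \inf\Big\{\sum_{n=0}^N\rho_n(a):a\in X,\ \rho(-a)\ge1\Big\}\in[0,+\infty]. \tag{3.2}$$

This number depends only on the kernel and the weights. For $\rho(x)=(\|x\|/\lambda)^p$ it equals $\sum_n\mu_n(n+1)^p$.

**Proposition 3.2** *Let $\rho$ and $(\mu_n)$ be as in Theorem 2.2.*

(a) *If $\kappa\ge1$, then for all $f$, $x_0$ and $\varepsilon$ as in Theorem 2.2, some convergent sequence $v_n\to v$ satisfies (3.1), (ii) and (iii).*

(b) *Suppose either that $\rho(x)=(\|x\|/\lambda)^p$ with $\lambda,p>0$, or that $\rho$ is bounded and vanishes only at $0$ and $\sum_n\mu_n<+\infty$. If $\kappa<1$, then the conclusion of* (a) *is false.*

**Proof** (a) Choose $N$ so that the infimum in (3.2) exceeds $(f(x_0)-\inf_X f)/\varepsilon$, and apply Theorem 2.2. By (i), the vector $a=v-x_0$ cannot satisfy $\rho(-a)\ge1$. This is (3.1).

(b) Put $R=\sum_n\rho_n$. Then $\kappa=\inf\{R(a):\rho(-a)\ge1\}$, by homogeneity in the first case and by uniform convergence in the second. So there are $a\in X$ and $\theta\in\mathbb R$ with $\rho(-a)\ge1$ and $R(a)<\theta<1$; in particular $a\ne0$. Take $\varepsilon=1$ and $x_0=0$, and let $f(0)=\theta$, $f(a)=0$, and $f=+\infty$ elsewhere. Then $f$ is lsc and $f(x_0)<\inf_X f+\varepsilon$.

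Suppose that $v_n\to v$ satisfies (3.1), (ii) and (iii). By (ii) we have $v\in\{0,a\}$, and (3.1) excludes $a$. With $v=0$, property (ii) gives $\rho_\infty(0)=0$. As $\rho$ vanishes only at $0$, every $v_n$ is $0$, and so $\rho_\infty=R$. But then

$$(f+\rho_\infty)(a)=R(a)<\theta=(f+\rho_\infty)(0),$$

contrary to (iii). ■

In deriving the theorems of Ekeland and of Borwein and Preiss, Loewen and Wang use $\rho(x)=(\|x\|/\lambda)^p$ with $p\ge1$, and $\mu_n=2^{-n-1}/(n+1)$. For these choices

$$\kappa=\sum_{n=0}^\infty2^{-n-1}(n+1)^{p-1}\ge1,$$

so in both cases Proposition 3.2(a) proves their theorem exactly as printed.
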